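# The Group Square-Root Lasso Is Asymptotically Minimax among Translation-Invariant Transport Costs under Isotropic Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group Square-Root Lasso (GSRL) solves a Distributionally Robust Optimization (DRO) problem for one particular transport cost. Blanchet and Kang suggested that other costs might do better. We determine the best worst-case performance over all translation-invariant costs. We assume standard Gaussian predictors, Gaussian errors of variance $\sigma^2$, groups of equal size, and at most $k\gg\log n$ active groups. The cost and radius are fixed before the data are seen, and ties are broken by least norm. Let $D$ be the effective dimension of the group norm. If $D/n$ stays below a constant less than one, the smallest worst-case median squared error is $(1+o(1))\sigma^2D/(n-D)$, and a tuned GSRL attains it. If $D/n$ stays above a constant greater than one, that error is infinite for every such cost. The underlying lower bound is non-asymptotic. It holds, for strong random signals, for every objective that is jointly convex in the residuals and the coefficients, with no symmetry assumption. A position-dependent cost shows that this bound fails without translation invariance.

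## 1. Introduction

The Group Lasso of Yuan and Lin (2006) selects predictors in blocks. Its square-root form, the GSRL of Bunea et al. (2014), can be tuned without knowing the noise level. Blanchet and Kang (2017) showed that GSRL is the best response to an adversary who moves the training data within a transport budget, and they derived a rule for choosing the budget. The group penalty comes from their choice of transport cost. They close by proposing to look for costs that give better estimators.

There are many to try. A cost need not be a power of a norm. It may be non-convex, treat the groups unequally, or let the adversary move the response. The resulting objective is then usually not a loss plus a penalty. We show that, in the standard Gaussian model, none of this lowers the worst-case error to leading order, as long as the price of a move depends only on the displacement.

To state this precisely, consider i.i.d. data
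$$Y_i=X_i^T\beta^*+e_i,\qquad X_i\sim\mathcal N(0,I_d),\quad e_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,\tag{1}$$
with $e_i$ independent of $X_i$. In matrix form, $\mathbf y=\mathbf X\beta^*+e$. The $d=mg$ coordinates form $m$ groups of size $g$. We write $\beta_j\in\mathbb R^g$ for the $j$-th block of $\beta$ and call it active if it is nonzero. The set of vectors with at most $k$ active blocks is $\Theta_k$. The norm $\|\cdot\|$ is Euclidean, and $N(\beta)=\sum_j\|\beta_j\|$. GSRL solves
$$\min_\beta\ \|\mathbf y-\mathbf X\beta\|+\lambda N(\beta).\tag{2}$$
Let $\chi_g$ be the norm of a standard Gaussian vector in $\mathbb R^g$. For real $0<k<m$, put
$$D(\lambda)=k(g+\lambda^2)+(m-k)\,\mathbb E(\chi_g-\lambda)_+^2,\qquad D=\min_{\lambda\ge0}D(\lambda)=D(\lambda_*).\tag{3}$$

Our conclusions for model (1), with $k/\log n\to\infty$ and least-norm tie-breaking, are as follows.

**I)** If $\limsup D/n<1$, the best worst-case median squared error on $\Theta_k$, over all translation-invariant costs and all radii, is $(1+o(1))\sigma^2D/(n-D)$. GSRL with $\lambda=\lambda_*$ attains it. If $\liminf D/n>1$, every such cost has infinite worst-case error.

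**II)** The lower bound holds for most strong signals, with an exponentially small failure probability. It therefore survives any data-driven choice, such as cross-validation, from a fixed list of $e^{o(k)}$ costs and radii.

**III)** Suppose $D=o(n)$, $m/k\to\infty$ and $\log k=o(g+\log m)$. Then no translation-invariant cost and radius improve the worst-case error of the Blanchet–Kang rule, with its population constants, by a factor larger than $\pi/(\pi-2)+o(1)$.

**IV)** Knowing the active groups would replace $D$ by $kg$. When $m/k\to\infty$ we have $D\ge(2-o(1))kg$, and $D/(kg)\to\infty$ if $g=o(\log(m/k))$. For a range of signal strengths, we construct a position-dependent cost that closes this gap.

Section 2 reduces the DRO problems to one class of convex programs. Section 3 gives the lower bound and its matching upper bound. Section 4 contains the example. The main proofs are in the Appendix.

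We end the Introduction with related work. The radius rule of Blanchet and Kang builds on Blanchet et al. (2019). Blanchet et al. (2017) learn the cost from data, and Aolaritei et al. (2022) compute high-dimensional errors for specific Wasserstein costs. The quantity (3) is the standard formula for the statistical dimension of the group norm (Amelunxen et al., 2014). The error formula $\sigma^2D/(n-D)$ is also known for individual estimators. See Donoho et al. (2011) for the Lasso, and Oymak et al. (2013) for square-root estimators with small noise and $D\asymp n$. Our contribution is the converse over all costs.

The closest earlier result is that of Celentano and Montanari (2022). They bound from below the error of least squares plus any permutation-invariant convex penalty that satisfies a bounded-width condition, as $n/d$ tends to a constant. Their bound covers general signal distributions, whereas ours concerns strong group-sparse signals. For those signals we remove the symmetry assumption, the width condition, the proportional scaling and the loss-plus-penalty form. The first and last of these matter here: group penalties are not permutation invariant, and general DRO objectives do not split. In an appendix, Celentano and Montanari conjecture that the width condition is unnecessary when the minimizer is unique. Theorem 1 is a bound of that type in our setting. Tan et al. (2026) treat separable penalties under rotationally invariant designs. Bellec (2018) gives finite-sample lower bounds in terms of quantities attached to a given penalty.

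We use Gordon's comparison theorem in the manner of Stojnic (2013) and Thrampoulidis et al. (2015). The new ingredient is a ranking argument for exchangeable problem instances, which takes the place of symmetry.

## 2. Transport Costs and Convex Programs

### 2.1 Defining the class of costs

Let $P_n$ be the empirical law of the data. A cost is a lower semicontinuous function $c:\mathbb R^{d+1}\times\mathbb R^{d+1}\to[0,\infty]$ that vanishes exactly on the diagonal. Let $\mathcal D_c(P,P_n)$ be the infimum of $\mathbb E\,c(U,W)$ over couplings of $U\sim P$ and $W\sim P_n$. For a radius $\delta\ge0$, the DRO estimator $\hat\beta_{c,\delta}$ solves
$$\min_\beta\ \sup_{P:\,\mathcal D_c(P,P_n)\le\delta}\mathbb E_P\big[(Y-X^T\beta)^2\big].\tag{4}$$
We call $c$ *translation invariant* if $c(u,w)=\kappa(u-w)$ for some function $\kappa$.

The cost of Blanchet and Kang has this form. For $a\in\mathbb R^d$ and $b\in\mathbb R$, it has $\kappa(a,b)=\max_j\|a_j\|^2/g$ if $b=0$, and $\kappa(a,b)=\infty$ otherwise. By their Theorem 1 and its proof, (4) is then equivalent to (2) with $\lambda=\sqrt{ng\delta}$.

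### 2.2 Convex representation of DRO estimators

Let $H:\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ be convex and lower semicontinuous. Define $\hat\beta_H$ as the least-norm minimizer of
$$\beta\mapsto H(\mathbf y-\mathbf X\beta,\beta).$$
If the minimum is infinite or is not attained, we set the error to $\infty$. The same conventions apply to (4). Some rule for ties is needed, since every estimator minimizes a constant $H$.

**Proposition 1 (Representation for Translation-Invariant Costs).** *For every translation-invariant $c$ and every $\delta\geq 0$, there is a convex, lower semicontinuous $H$, not depending on the data, such that $\hat\beta_{c,\delta}=\hat\beta_H$.*

*Proof.* Optimal couplings exist (Villani, 2009, Theorem 4.1). So $\mathcal D_c(P,P_n)\le\delta$ holds exactly when $P$ arises by shifting the $i$-th observation by a random vector of law $\mu_i$, with $n^{-1}\sum_i\int\kappa\,d\mu_i\le\delta$. This constraint does not involve the data. The objective in (4) is therefore $H(\mathbf y-\mathbf X\beta,\beta)$, where
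$$H(r,\beta)=\sup_{(\mu_i)}\frac1n\sum_{i=1}^n\int(r_i+b-a^T\beta)^2\,\mu_i(da,db).$$
Each integral is convex in $(r,\beta)$, and is lower semicontinuous by Fatou's lemma. Suprema preserve both properties. ∎

The same proof applies to any nonnegative convex loss of the residual.

## 3. Optimal Choice of Cost Function

### 3.1 A lower bound for all translation-invariant costs

Let $\Pi_{k,\tau}$ be the law under which the blocks of $\beta^*$ are independent. Each is zero with probability $1-k/m$ and is $\mathcal N(0,\tau^2I_g/g)$ otherwise. Thus $\mathbb E\|\beta^*\|^2=k\tau^2$. For $\rho>0$, define
$$\Gamma(\rho)=\frac{n\rho^2}{\sigma^2+\rho^2}.$$
When $\sigma>0$ and $D<n$, the equation $\Gamma(\rho)=D$ is the same as $\rho^2=\sigma^2D/(n-D)$.

**Theorem 1 (Lower Bound for Jointly Convex Objectives).** *For each $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ with the following property. Assume model (1) with $\sigma\ge0$, and let $\beta^*\sim\Pi_{k,\tau}$ be independent of $(\mathbf X,e)$. Suppose that*
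$$\Gamma(\rho)\le(1-\varepsilon)D\qquad\text{and}\qquad\tau\sqrt k\ge C\rho .$$
*Then, for every convex, lower semicontinuous $H$,*
$$\mathbb P\big(\|\hat\beta_H-\beta^*\|<\rho\big)\le C\sqrt n\,e^{-k/C}.$$
*In particular, this holds for $\hat\beta_{c,\delta}$ for every translation-invariant $c$ and every $\delta$.*

The objective may depend on all of $n,m,g,k,\tau$ and $\sigma$. A union bound gives item II) of the Introduction. If $n\le(1-\varepsilon)D$, the first condition holds for every $\rho$. The error is then at least $\tau\sqrt k/C$, a constant fraction of the size of the signal, even without noise.

The idea of the proof is as follows. Rank problem instances by the level of $H$ that they can reach at a given distance from the truth. Whatever $H$ is, a typical instance has a non-negligible share of exchangeable copies that rank no higher. Sublevel sets are convex, so we may average the solutions of these copies. We choose the copies so that moving a further distance $\Delta$ from the truth gains about $\Delta\sqrt D$ in fit and loses about $\Delta\sqrt{\Gamma(\rho)}$ at most. The gain is larger, so the minimizer cannot lie at that distance.

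### 3.2 Optimality of GSRL

Oymak et al. (2013) obtain the error of (2) for small noise and observe empirically that this is the worst case. We need a bound for all signals, so we include a short proof.

**Theorem 2 (Upper Bound for GSRL).** *For each $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ with the following property. Assume model (1) with $\beta^*\in\Theta_k$. Let $\lambda>0$ and $\Gamma(\rho)\ge(1+\varepsilon)D(\lambda)$. Then, with probability at least $1-Ce^{-D(\lambda)/C}$, every solution $\hat\beta$ of (2) satisfies $\|\hat\beta-\beta^*\|<\rho$.*

Define the worst-case error
$$\mathcal R(c,\delta)=\sup_{\beta^*\in\Theta_k}\operatorname{median}\|\hat\beta_{c,\delta}-\beta^*\|^2 .$$
Let $\mathcal R_*$ be its infimum over all translation-invariant $c$ and all $\delta\geq0$. In the limits below, $n\to\infty$ and all other parameters may vary with $n$.

**Corollary 1 (Minimax Error over Costs).** *Assume model (1) with $\sigma>0$ and $k/\log n\to\infty$. If $\limsup D/n<1$, then*
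$$\mathcal R_*=(1+o(1))\,\frac{\sigma^2D}{n-D},$$
*and the GSRL cost with $\delta=\lambda_*^2/(ng)$ attains this value. If $\liminf D/n>1$, then $\mathcal R_*=\infty$ for all large $n$.*

The radius in Corollary 1 depends on $k$. The Blanchet–Kang rule does not. In model (1), with population values in place of their estimates, it reads
$$\lambda_{BK}=q\sqrt{\pi/(\pi-2)}.$$
Here $q$ is the quantile, at a fixed level in $(0,1)$, of the maximum of $m$ independent copies of $\chi_g$. Let $\mathcal R_{BK}$ be the resulting worst-case error.

**Corollary 2 (Room for Improvement).** *Assume model (1) with $\sigma>0$, $k/\log n\to\infty$, $D=o(n)$, $m/k\to\infty$ and $\log k=o(g+\log m)$. Then*
$$\mathcal R_{BK}\le\Big(\frac{\pi}{\pi-2}+o(1)\Big)\mathcal R_* .$$

## 4. A Cost That Depends on Position

Theorem 1 does not extend to all costs.

**Theorem 3 (Oracle Error without Translation Invariance).** *Assume model (1) with $\sigma>0$ and $\beta^*\sim\Pi_{k,\tau}$. Suppose that $k\to\infty$, $k\tau^2=o(\sigma^2)$ and $\sigma^2(g+\log m)^3=o(n\tau^2)$. Then there are costs $c_n$, not depending on the data, such that*
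$$\|\hat\beta_{c_n,1}-\beta^*\|^2=(1+o_P(1))\,\sigma^2kg/n .$$

For example, fix $g$ and take $m=n$, $k=\sqrt n$ and $\tau^2=\sigma^2n^{-3/4}$. Theorems 1 and 3 both apply. Every translation-invariant cost then has squared error at least $(1-o_P(1))\sigma^2D/n$. This exceeds the error in Theorem 3 by a factor of order $\log n$.

The cost $c_n$ uses the noise level and the covariance of the predictors, and it moves responses very far. Its purpose is to show that the hypothesis of Theorem 1 is needed.

## 5. Conclusion and Extensions

In the Gaussian model with equal groups and $k\gg\log n$, the GSRL cost is already asymptotically minimax among translation-invariant costs. Only the radius can be improved. A better worst-case constant would require leaving this class, for example by using a position-dependent cost, learning the cost from the data, or post-processing the estimate.

We have not treated correlated predictors, unequal groups or logistic regression. We do not claim that GSRL is best for weak signals. Theorem 3 covers a range of signal strengths, and it leaves open whether a position-dependent cost can beat $\mathcal R_*$ uniformly on $\Theta_k$.

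## Appendix A. Technical Proofs

We collect the tools in A.1, construct the exchangeable copies in A.2, and prove Theorem 1 in A.3. Throughout, $\xi\in\mathbb R^n$ and $h\in\mathbb R^d$ are independent standard Gaussian vectors, independent of $(\mathbf X,e,\beta^*)$.

### A.1 Basic tools

We use standard concentration inequalities from Boucheron et al. (2013). Let $F$ be an $a$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le a^2$, and each of the events $\pm(F-\mathbb EF)\ge as$ has probability at most $e^{-s^2/2}$. In particular,
$$\mathbb P(F\le b)>e^{-s^2/2}\quad\Longrightarrow\quad\mathbb EF\le b+as.\tag{5}$$

**Lemma 1 (Comparison).** *Let $U\subset\mathbb R^n$ be a nonempty compact set, let $T$ be a nonempty compact set of pairs $(r,w)\in\mathbb R^n\times\mathbb R^d$, and let $\psi$ be continuous on $U\times T$. For every real $t$:*

*(a)* $\ \mathbb P\big(\min_T\max_U\{u^T\mathbf Xw+\psi\}\le t\big)\le2\,\mathbb P\big(\min_T\max_U\{-\|w\|u^T\xi-\|u\|h^Tw+\psi\}\le t\big)$.

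*(b) If $\|w\|\le\alpha$ on $T$, then*
$$\mathbb P\big(\max_U\min_T\{u^T\mathbf Xw+\psi\}\ge t\big)\le2\,\mathbb P\big(\min_T\max_U\{-\alpha u^T\xi-\|u\|h^Tw+\psi\}\ge t\big).$$

*Proof.* The theorem of Gordon (1985) gives the following. Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays with $\mathbb EA_{ij}A_{i'j'}\ge\mathbb EB_{ij}B_{i'j'}$, with equality when $i=i'$. Then, for any constants $\psi_{ij}$, the variable $\min_i\max_j(A_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}+\psi_{ij})$. Finite nets extend this to continuous processes on compact sets.

Let $z$ be an independent standard normal variable, and take
$$A=u^T\mathbf Xw+z\|u\|a(w),\qquad B=-a(w)u^T\xi-\|u\|h^Tw.$$
The difference of their covariances is
$$\big(\|u\|\|u'\|-u^Tu'\big)\big(a(w)a(w')-w^Tw'\big).$$
For (a), take $a(w)=\|w\|$. The difference is nonnegative and vanishes when $w=w'$. Apply the theorem with $i=(r,w)$ and restrict to the event $z\le0$.

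For (b), take $a(w)=\alpha$. The difference is nonnegative and vanishes when $u=u'$. Apply the theorem to $-A,-B,-\psi$ with $i=u$. Then restrict to $z\ge0$ and use $\max\min\le\min\max$. ∎

Call an exchangeable pair $(Z,Z')$ *positive* if $\mathbb P(Z\in A,Z'\in A)\ge\mathbb P(Z\in A)^2$ for every measurable $A$. One stationary step of a reversible Markov kernel gives such a pair if the kernel is positive semidefinite on $L^2$. Examples are Ornstein–Uhlenbeck kernels, reversible kernels that stay put with probability at least $1/2$, and direct sums and tensor products of these.

**Lemma 2 (Ranking).** *Let $(Z,Z')$ be a positive pair, $t$ a measurable real function, and $p>0$. With probability at least $1-2p$ over $Z$,*
$$\mathbb P\big(t(Z')\le t(Z)\mid Z\big)>p .$$

*Proof.* Let $A$ be the set of values of $Z$ at which this fails. By positivity and exchangeability,
$$\mathbb P(Z\in A)^2\le\mathbb P(Z\in A,Z'\in A)\le2\,\mathbb P\big(Z\in A,\ t(Z')\le t(Z)\big)\le2p\,\mathbb P(Z\in A).\qquad∎$$

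The function $D(\lambda)$ is strictly convex and has negative derivative at $0$. So $\lambda_*>0$ and
$$k\lambda_*=(m-k)\,\mathbb E(\chi_g-\lambda_*)_+ .\tag{6}$$
Hence $\nu(du)=\frac{m-k}{k\lambda_*}(u-\lambda_*)_+\,\mathbb P(\chi_g\in du)$ is a probability measure. Put $L=\sqrt{g+\lambda_*^2}$.

**Lemma 3 (Properties of $D$).** *We have*
$$D=kg+k\lambda_*\int u\,d\nu,\qquad\int u^2\,d\nu\le16L^2,\qquad kL^2\le D\le5kL^2 .$$
*Moreover, $\lambda_*\ge(1-k/m)(\sqrt g-1)$, and $\log(m/k)\le KL^2$ for an absolute constant $K$.*

*Proof.* The identity follows from $(m-k)\mathbb E(\chi_g-\lambda_*)_+^2=k\lambda_*\int(u-\lambda_*)\,d\nu$.

On $(\lambda_*,\infty)$, the density of $\nu$ is proportional to $e^{-W}$, where
$$W(u)=u^2/2-(g-1)\log u-\log(u-\lambda_*).$$
We have $W''\ge1$ and $W'(\lambda_*+1+\sqrt g)>0$, so the mode $u_0$ is at most $3L$. Integration by parts gives $\int(u-u_0)^2d\nu\le\int(u-u_0)W'\,d\nu=1$. This proves the moment bound, and with it $D\le5kL^2$. The bound $D\ge kL^2$ is immediate from (3).

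Jensen's inequality in (6), with $\mathbb E\chi_g\ge\sqrt g-1$, gives the lower bound on $\lambda_*$. Finally, (6) gives
$$m/k-1\le\lambda_*/\mathbb P(\chi_1>\lambda_*+1)\le\sqrt{2\pi}\,\lambda_*e^{(\lambda_*+2)^2/2}.\qquad∎$$

If $m/k\to\infty$, Lemma 3 gives $L\to\infty$ and $\lambda_*\ge\sqrt g-o(L)$. Together with $D\geq kL^2\geq k\log(m/k)/K$, this yields the comparisons of $D$ with $kg$ in item IV).

### A.2 Exchangeable copies of the signal

The next lemma perturbs the signal in two ways, each of which preserves its law. The combined displacement has, on average, correlation about $\sqrt D$ with $h$ per unit length.

**Lemma 4 (Coupling).** *Let $0<\eta\le1/50$ and $\gamma=\eta^3/L$. Let $\beta\sim\Pi_{k,1}$ be independent of $h$. There are random vectors $\beta',\beta'',h^0$ and a constant $C_1=C_1(\eta)$ such that:*

*(i) $(\beta,\beta')$ and $(\beta,\beta'')$ are positive pairs, and $\beta'$ and $\beta''$ are independent given $\beta$.*

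*(ii) $\beta''$ is a function of $(\beta,h)$. Given $(\beta,h)$, the blocks of $\beta'-\beta$ are independent and have norm at most $1/\eta$.*

*(iii) $h^0$ is standard Gaussian and independent of $(\beta,\beta',\beta'')$.*

*(iv) Put $V=\beta'+\beta''-2\beta$ and $\bar V=\mathbb E[V\mid\beta,h]$. With probability at least $1-6e^{-k/C_1}$,*
$$h^TV\ge(1-20\eta)\gamma D,\qquad\|\bar V\|\le(1+\eta)\gamma\sqrt D,\qquad\|h-h^0\|\le C_1\sqrt D.\tag{7}$$

*Proof.* All constructions are independent across blocks. Let $R=\chi_g/\sqrt g$ and $I=[\eta,1/\eta]$. The Chernoff bound gives
$$\mathbb P(R\le u)\le\min\{1,(\sqrt e\,u)^g\}\le2u.\tag{8}$$
With Markov's inequality for $R^2$, this gives $\mathbb P(R\notin I)\le3\eta$. Put
$$\phi(u)=(u-\lambda_*)_+\mathbf 1\{u\le L/\eta\},\qquad\bar\lambda=\frac{m-k}{k}\,\mathbb E\phi(\chi_g)\le\lambda_* .$$

*Construction of $\beta'$.* An active block dies, meaning that $\beta'_j=0$, with probability $\gamma\bar\lambda\,\mathbf 1_I(\|\beta_j\|)/\|\beta_j\|$. For an inactive block, draw a fresh copy $R_j$ of $R$. The block is born, meaning that $\beta_j'=R_jh_j/\|h_j\|$, with probability $\gamma\phi(\|h_j\|)\mathbf 1_I(R_j)/R_j$. In all other cases $\beta'_j=\beta_j$. Both probabilities are at most $\eta$.

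The direction of $h_j$ is uniform and independent of $\|h_j\|$. So the probability flows from $0$ to $db$ and from $db$ to $0$ both equal
$$\frac km\,\gamma\bar\lambda\,\frac{\mathbf 1_I(\|b\|)}{\|b\|}\,\mathcal N(0,I_g/g)(db).$$
The kernel is therefore reversible, and it stays put with probability at least $1/2$. The display also shows that a birth has unconditional probability at most $k/m$.

*Construction of $\beta''$.* Set $\beta''_j=\sqrt{1-\gamma^2g}\,\beta_j+\gamma h_j$ on active blocks and $\beta''_j=0$ elsewhere. This is an Ornstein–Uhlenbeck step on the active blocks. Given $\beta$, the vector $\beta'$ uses $h$ only on inactive blocks, while $\beta''$ uses it only on active blocks. This proves (i) and (ii).

*Construction of $h^0$.* On blocks that are active or born, let $h_j^0$ be a fresh Gaussian vector. For an inactive block, let $\pi(v)$ be the probability of birth given $h_j=v$. Let $\bar\pi$ be its mean, and let $\varphi$ be the Gaussian density. If there is no birth, set $h^0_j=h_j$ with probability $1-\bar\pi$. With probability $\bar\pi$, *replace* it by a draw from the density $\pi\varphi/\bar\pi$. Given no birth, $h_j$ has density $(1-\pi)\varphi/(1-\bar\pi)$. So $h_j^0$ has density $(1-\pi)\varphi+\pi\varphi=\varphi$. This proves (iii).

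*Means.* Let $\zeta=1-\sqrt{1-\gamma^2g}\le\eta^3\gamma L$. Then
$$\bar V_j=\begin{cases}\gamma h_j-\gamma\bar\lambda\,\mathbf 1_I(\|\beta_j\|)\,\beta_j/\|\beta_j\|-\zeta\beta_j,&\beta_j\ne0,\\[2pt]\gamma\,\mathbb P(R\in I)\,\phi(\|h_j\|)\,h_j/\|h_j\|,&\beta_j=0.\end{cases}$$
Lemma 3 gives $\int_{u>L/\eta}u\,d\nu\le16\eta L$. Hence
$$\mathbb E\,h^TV=\gamma\Big(kg+\mathbb P(R\in I)\,k\lambda_*\int_{u\le L/\eta}u\,d\nu\Big)\ge(1-19\eta)\gamma D .$$
The triangle inequality in $L^2$ and (3) give
$$(\mathbb E\|\bar V\|^2)^{1/2}\le\gamma\sqrt D+\zeta\sqrt k\le(1+\eta^3)\gamma\sqrt D.$$

*Concentration.* Let $Z_j$ be any one of $h_j^TV_j/L$, $\|\bar V_j\|^2$ and $\|h_j-h_j^0\|^2/L^2$. We claim that, for some $M=M(\eta)$,
$$\mathbb E|Z_j|^l\le(k/m)\,l!\,M^l\qquad\text{for all integers }l\ge1.$$
There are three contributions.

- A block is active with probability $k/m$. On that event each $|Z_j|$ is bounded by a quadratic polynomial in $\|h_j\|/L$, $\|h^0_j\|/L$ and $\|\beta_j\|$. These variables are sub-Gaussian with absolute constants.
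- On an inactive block, the first and third variables vanish unless there is a birth or a replacement. These events have total probability at most $2k/m$. The first variable is at most $\eta^{-2}$. On either event, one of $h_j,h_j^0$ has norm at most $L/\eta$ and the other has density at most $2\varphi$.
- On an inactive block, the second variable is at most $1$. Its contribution to the mean is at most $\gamma^2D/m\le5k/m$.

This proves the claim. By Bernstein's inequality, each of the three sums $\sum_jZ_j$ is within $\eta^7k$ of its mean, except with probability $2e^{-k/C_1}$. Since $\gamma D/L\ge\eta^3k$, $\gamma^2D\ge\eta^6k$ and $kL^2\le D$, we obtain (7) after enlarging $C_1$. ∎

### A.3 Proof of the lower bound

*Proof of Theorem 1.* By rescaling, assume $\tau=1$. Write $\beta$ for $\beta^*$.

**Reduction.** We may assume that $H$ is finite and strongly convex. To see this, suppose $H\not\equiv\infty$ and let $H_b$ be its Moreau envelope. It is finite and convex, and it increases to $H$ as $b\downarrow0$. Replace $H$ by $H_b+a\|\beta\|^2+b\|r\|^2$, and fix data for which $\hat\beta_H$ exists. As $b\downarrow0$, the minimizers stay bounded and converge to the minimizer for $H+a\|\beta\|^2$. As $a\downarrow0$, that minimizer converges to the least-norm minimizer $\hat\beta_H$. The event in the theorem is defined by a strict inequality, so Fatou's lemma transfers the bound.

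**Parameters.** Let $\eta=\varepsilon/52$ and take $C_1$ from Lemma 4. Put
$$s=\min\{\eta^5,(5C_1)^{-1/2}\}\sqrt k,\qquad p=e^{-s^2/2}.$$
By enlarging $C$, we may assume that $k$ is large enough for $s\ge2$ and $6e^{-k/C_1}\le p^5$.

Let $J=\lceil\sqrt n\rceil$ and fix $\alpha\in\{\rho/J,2\rho/J,\dots,\rho\}$. Define the shell $S_\alpha=\{w:\alpha-\rho/J\le\|w\|\le\alpha\}$. We will show that
$$\mathbb P(\hat\beta_H-\beta\in S_\alpha)\le13p.\tag{9}$$
Summing over the $J$ shells then proves the theorem. Set
$$\Delta=\eta\rho,\quad\alpha'=\alpha+\Delta,\quad\omega=\sqrt{\sigma^2+\alpha^2},\quad\omega'=\sqrt{\sigma^2+\alpha'^2},\quad\mu=\omega/\omega'.$$

**The auxiliary function.** With $\min\varnothing=\infty$, define
$$\Psi_t(z,h,b,a)=\min\big\{\|r-z\|-h^Tw:\ H(r,b+w)\le t,\ \|w\|\le a\big\}.$$
The sublevel sets of $H$ are compact and convex. So $\Psi_t$ is convex in $b$, and it is nonincreasing and right-continuous in $t$. Whether it is finite does not depend on $(z,h)$. When finite, it is $1$-Lipschitz in $z$ and $a$-Lipschitz in $h$. Replacing $w$ by $w+v$ shows that
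$$\Psi_t(z,h,b,\alpha')\le\Psi_t(z,h,b+v,\alpha)-h^Tv\qquad\text{whenever }\|v\|\le\Delta.\tag{10}$$
Define two levels:
$$t_1(e,b)=\min\{t:\mathbb E_{\xi,h}\Psi_t(e+\alpha\xi,h,b,\alpha)\le4\rho s\},$$
$$t_2(e,b)=\min\{t:\mathbb E_{\xi,h}\Psi_t(\mu(e+\alpha'\xi),h,b,\alpha)\le6\rho s\}.$$
Both minima exist by monotone convergence, since $\Psi_t=\infty$ for $t<\min H$ and $\Psi_t\downarrow-\alpha\|h\|$ as $t\to\infty$. We write $t_i$ for $t_i(e,\beta)$.

**Step 1: the objective is at least $t_1$ on the shell.** Fix $(e,\beta)$ and $t<t_1$. Let
$$T=\{(r,w):H(r,\beta+w)\le t,\ w\in S_\alpha\},$$
and suppose that $T$ is nonempty. Apply Lemma 1(a) with $U$ the unit sphere and $\psi=u^T(r-e)$. The probability that some $(r,w)\in T$ has $r=e-\mathbf Xw$ is at most twice the probability that
$$\min_T\big\{\big\|r-e-\|w\|\xi\big\|-h^Tw\big\}\le0 .$$
This minimum is at least $\Psi_t(e+\alpha\xi,h,\beta,\alpha)-(\rho/J)\|\xi\|$. That function is $3\rho$-Lipschitz in $(\xi,h)$, and its mean exceeds $4\rho s-\rho\ge3\rho s$. So the probability is at most $2p$. Letting $t\uparrow t_1$, we find that, except with probability $2p$,
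$$H(e-\mathbf Xw,\beta+w)\ge t_1\qquad\text{for all }w\in S_\alpha.\tag{11}$$

**Step 2: exchanging the noise.** Fix $\beta$. Let $e'=\mu e+\sigma\sqrt{1-\mu^2}\,\xi'$, where $\xi'$ is a fresh standard Gaussian vector. The pair $(e,e')$ is positive. By Lemma 2, for all $e$ outside a set of probability $2p$, the function
$$F(\xi')=\mathbb E_{\xi,h}\Psi_{t_1(e,\beta)}(e'+\alpha\xi,h,\beta,\alpha)$$
is at most $4\rho s$ with probability greater than $p$. Its Lipschitz constant is at most $\sigma\sqrt{1-\mu^2}\le\alpha'\le2\rho$. So (5) gives $\mathbb EF\le6\rho s$.

We have $\sigma^2(1-\mu^2)+\alpha^2=\mu^2\alpha'^2$. Given $e$, the vector $e'+\alpha\xi$ therefore has the law of $\mu(e+\alpha'\xi)$. It follows that, except with probability $2p$,
$$t_2\le t_1.\tag{12}$$

**Step 3: exchanging the signal.** Fix $e$ and use the coupling of Lemma 4. Given $\beta$, define
$$f(h,b,a)=\mathbb E_\xi\Psi_{t_2(e,\beta)}(\mu(e+\alpha'\xi),h,b,a),$$
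$$B=\{b:t_2(e,b)\le t_2(e,\beta)\}=\{b:\mathbb E_hf(h,b,\alpha)\le6\rho s\}.$$
Note that $\beta\in B$. Apply Lemma 2 to both pairs, and Markov's inequality to Lemma 4(iv). For all $\beta$ outside a set of probability $5p$,
$$\mathbb P(\beta'\in B,\ \beta''\in B\mid\beta)>p^2,\qquad\mathbb P\big((7)\text{ fails}\mid\beta\big)\le p^4 .$$
The first bound uses the conditional independence in Lemma 4(i). We condition on such a $\beta$ for the rest of this step.

For fixed $b\in B$, Gaussian concentration gives $\mathbb P(f(h,b,\alpha)>8\rho s)\le p^4$. We use this for $(h,\beta)$. By Lemma 4(iii), we may also use it for $(h^0,\beta')$ on $\{\beta'\in B\}$ and for $(h^0,\beta'')$ on $\{\beta''\in B\}$. The last bound in (7) then lets us pass from $h^0$ to $h$. Let $\mathcal A$ be the event that (7) holds together with
$$f(h,\beta,\alpha)\le8\rho s,\qquad\max\{f(h,\beta',\alpha),f(h,\beta'',\alpha)\}\le8\rho s+C_1\rho\sqrt D.\tag{13}$$
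We have shown that $\mathbb P(\mathcal A)>p^2-4p^4\ge2p^4$. So the set of $h$ with $\mathbb P(\mathcal A\mid h)\ge p^4$ has probability greater than $p^4$.

Fix such an $h$, and put
$$\tilde\beta=\mathbb E[\beta'\mid h,\mathcal A],\qquad\tilde V=\tilde\beta+\beta''-2\beta=\mathbb E[V\mid h,\mathcal A].$$
By convexity in $b$, (13) holds with $\tilde\beta$ in place of $\beta'$. By linearity, $h^T\tilde V\ge(1-20\eta)\gamma D$.

Next we show that conditioning on $\mathcal A$ hardly moves the mean. This is the principle behind the convex hull inequality of Talagrand (1995). For a unit vector $u$ and $\theta>0$, Jensen's inequality, Lemma 4(ii) and Hoeffding's lemma give
$$e^{\theta u^T(\tilde V-\bar V)}\le p^{-4}\,\mathbb E\big[e^{\theta u^T(V-\bar V)}\mid h\big]\le\exp\big(2s^2+\theta^2/(2\eta^2)\big).$$
Take $\theta=2\eta s$ and recall that $\gamma\sqrt D\ge\eta^3\sqrt k$. We get $\|\tilde V-\bar V\|\le2s/\eta\le2\eta\gamma\sqrt D$. Hence $\|\tilde V\|\le(1+3\eta)\gamma\sqrt D$.

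Let $\vartheta=\Delta/((1+3\eta)\gamma\sqrt D)$ and $v=\vartheta\tilde V$, so that $\|v\|\le\Delta$. The hypothesis $\sqrt k\ge C\rho$ gives $\vartheta\le\Delta/(C\eta^3\rho)$. For $C$ large, we therefore have $2\vartheta\le1$ and $2\vartheta C_1\rho\le\eta\Delta$. Thus
$$\beta+v=(1-2\vartheta)\beta+\vartheta\tilde\beta+\vartheta\beta''$$
is a convex combination. By (10) and (13),
$$f(h,\beta,\alpha')\le8\rho s+\eta\Delta\sqrt D-\frac{1-20\eta}{1+3\eta}\Delta\sqrt D\le8\rho s-(1-24\eta)\Delta\sqrt D .$$
This holds on a set of $h$ of probability greater than $p^4=e^{-(2s)^2/2}$. The left side is $2\rho$-Lipschitz in $h$, so (5) yields
$$\mathbb E_hf(h,\beta,\alpha')\le12\rho s-(1-24\eta)\Delta\sqrt D.\tag{14}$$

**Step 4: the minimum is below $t_2$.** Except with probability $p$, we have $\|e\|\le\sigma(\sqrt n+s)$. Convexity of $a\mapsto\sqrt{\sigma^2+a^2}$ gives $\omega'-\omega\le\Delta\alpha'/\omega'$. Therefore
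$$(1-\mu)\,\mathbb E_\xi\|e+\alpha'\xi\|\le(\omega'-\omega)(\sqrt n+s)\le\Delta\sqrt{\Gamma(\alpha')}+\rho s .$$
Also $\sqrt{\Gamma(\alpha')}\le(1+\eta)\sqrt{\Gamma(\rho)}\le(1+\eta-\varepsilon/2)\sqrt D=(1-25\eta)\sqrt D$. Since $\Psi_t$ is $1$-Lipschitz in $z$, we can remove the factor $\mu$ from (14):
$$\mathbb E_{\xi,h}\Psi_{t_2}(e+\alpha'\xi,h,\beta,\alpha')\le13\rho s-\eta^2\rho\sqrt D\le-3\rho s .$$
The function inside the expectation is $3\rho$-Lipschitz in $(\xi,h)$. So it is negative except with probability $p$.

Apply Lemma 1(b) with $U$ and $\psi$ as in Step 1, and with $T=\{(r,w):H(r,\beta+w)\le t_2,\ \|w\|\le\alpha'\}$. Since $U=-U$, the following holds except with probability $2p$:
$$\text{for every }u\ne0\text{ there is }(r,b)\text{ with }H(r,b)\le t_2\text{ and }u^T(r+\mathbf Xb-\mathbf y)>0.\tag{15}$$
Let $\hat H$ be the minimum of $H(r,b)$ subject to $r+\mathbf Xb=\mathbf y$. Because $H$ is finite and convex, there is a Lagrange multiplier $u$ with
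$$H(r,b)\ge\hat H+u^T(r+\mathbf Xb-\mathbf y)\qquad\text{for all }(r,b).$$
If $u\ne0$, then (15) gives $\hat H<t_2$. If $u=0$, the unique global minimizer $(r_0,b_0)$ of $H$ satisfies $e+\mathbf X(\beta-b_0)=r_0$. This event has probability at most $\mathbb P(\beta=b_0)\le e^{-k}\le p$.

The exceptional events have total probability at most $(2+2+5+1+2+1)p=13p$. Outside them, $\hat H<t_2\le t_1$ by (12). By (11), the minimizer then lies outside $\beta+S_\alpha$. This proves (9). ∎

## Appendix B. Additional Materials

### B.1 Proof of the upper bound for GSRL

*Proof of Theorem 2.* Choose $\eta\in(0,1/8]$ with $\frac{1-\eta}{1+\eta}\sqrt{1+\varepsilon}\ge1+\eta$. Put $\alpha=(1-\eta)\rho$ and $s=\eta^3\sqrt{D(\lambda)}$. We may assume $s\ge1$. The hypothesis implies $D(\lambda)\le n$. So $\|e\|\le(1+\eta)\sigma\sqrt n$ except with probability $e^{-s^2/2}$. We condition on such an $e$.

Let $Q(w)=\lambda N(\beta^*+w)-\lambda N(\beta^*)$ and $A_a=\|e+a\xi\|$. Define
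$$F_1=\min_{\|w\|=\rho}\{(A_\rho-h^Tw)_++Q(w)\},\qquad F_0=\min_{\|w\|\le\alpha}\{(A_\alpha-h^Tw)_++Q(w)\}.$$
Let $Z$ be the distance from $h$ to $\lambda\,\partial N(\beta^*)$. An active block contributes $g+\lambda^2$ to $\mathbb EZ^2$. An inactive block contributes the smaller amount $\mathbb E(\chi_g-\lambda)_+^2$. So $\mathbb EZ\le\sqrt{D(\lambda)}$.

Let $w$ attain $F_1$ and put $b=h^Tw$. Convexity gives $Q(w)\ge b-\rho Z$ and $Q((1-\eta)w)\le(1-\eta)Q(w)$. Using $(1-\eta)w$ as a candidate in $F_0$, we obtain
$$F_1-F_0\ge\max\{A_\rho,b\}-\max\{A_\alpha,(1-\eta)b\}-\eta\rho Z\ge\min\{A_\rho-A_\alpha,\ \eta A_\rho\}-\eta\rho Z .$$

Put $\bar A_a=(\mathbb EA_a^2)^{1/2}=\sqrt{\|e\|^2+na^2}$. Then $\mathbb E(A_a-\bar A_a)^2\le2\operatorname{Var}A_a\le2a^2$. Convexity of $a\mapsto\bar A_a$ gives
$$\bar A_\rho-\bar A_\alpha\ge\eta\rho\,\frac{n\alpha}{\bar A_\alpha}\ge\eta\rho\,\frac{1-\eta}{1+\eta}\sqrt{\Gamma(\rho)}.$$
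Also $\eta\bar A_\rho\ge\eta\rho\sqrt n\ge\eta\rho\sqrt{\Gamma(\rho)}$. It follows that
$$\mathbb EF_1-\mathbb EF_0\ge\eta^2\rho\sqrt{D(\lambda)}-4\rho\ge4\rho s .$$

Both $F_0$ and $F_1$ are $2\rho$-Lipschitz in $(\xi,h)$. Let $t$ be the midpoint of their means. Each of the events $F_1\le t$ and $F_0\ge t$ has probability at most $e^{-s^2/2}$.

Now apply Lemma 1 with $U$ the unit ball, $r=0$ and $\psi=Q(w)-u^Te$. Use part (a) on the sphere $\|w\|=\rho$. Use part (b), with the minimax theorem, on the ball $\|w\|\le\alpha$. Except with probability $4e^{-s^2/2}$,
$$\min_{\|w\|\le\alpha}\{\|e-\mathbf Xw\|+Q(w)\}<t<\min_{\|w\|=\rho}\{\|e-\mathbf Xw\|+Q(w)\}.$$
The objective is convex, so all of its minimizers have $\|w\|<\rho$. ∎

### B.2 Proofs of the minimax results

*Proof of Corollary 1.* For $0<aD<n$, the solution of $\Gamma(\rho)=aD$ is $\rho^2=\sigma^2aD/(n-aD)$. So the upper bound follows from Theorem 2.

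For the lower bound, fix $\varepsilon$ and put $k'=(1-\varepsilon)k$. By (3), the value of $D$ for $k'$ is at least $(1-\varepsilon)D$. Also $\Pi_{k',\tau}(\Theta_k)\to1$, uniformly in $\tau$. Take any $\rho$ with $\Gamma(\rho)\le(1-\varepsilon)^2D$, and apply Theorem 1 with $k'$ and $\tau$ large. For all large $n$, uniformly in $(c,\delta,\rho)$, some $\beta^*\in\Theta_k$ satisfies $\mathbb P(\|\hat\beta_{c,\delta}-\beta^*\|<\rho)<1/2$. Hence $\mathcal R_*\ge\rho^2$.

If $\limsup D/n<1$, let $\varepsilon\downarrow0$. If $\liminf D/n>1$ and $\varepsilon$ is small, every $\rho$ is admissible for large $n$, because $\Gamma\le n$. ∎

*Proof of Corollary 2.* Lemma 3 gives $g+\log m\le(K+1)L^2+\log k$. So the hypotheses imply $\log k=o(L^2)$.

For $v\ge\sqrt g$ and $u\ge0$, the density of $\chi_g$ at $v+u$ is at most $e^{-u^2/2}$ times its value at $v$. Therefore
$$\mathbb P(\chi_g>v+u)\le e^{-u^2/2}\,\mathbb P(\chi_g>v).\tag{16}$$
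Take $v=\max\{\lambda_*+1,\sqrt g\}$, which is $\lambda_*+o(L)$ by Lemma 3. By (6), $m\,\mathbb P(\chi_g>v)\le2kL$ for large $n$. So (16) gives $m\,\mathbb P(\chi_g>v+\varepsilon L)\to0$ for every $\varepsilon>0$. Thus $q\le\lambda_*+o(L)$.

Since $\inf_g\mathbb P(\chi_g>\sqrt g)>0$, we have $q\ge\sqrt g$ for large $n$. The definition of $q$ gives $m\,\mathbb P(\chi_g>q)=O(1)$. By (16), $m\,\mathbb E(\chi_g-q)_+^2=O(1)$. Consequently,
$$D(\lambda_{BK})\le\frac\pi{\pi-2}\,k(g+q^2)+O(1)\le\Big(\frac\pi{\pi-2}+o(1)\Big)D .$$
As $D=o(n)$, Theorem 2 and Corollary 1 complete the proof. ∎

### B.3 Construction of the position-dependent cost

*Proof of Theorem 3.* We first show that block hard thresholding has the stated error. We then approximate it by DRO estimators. Put
$$Z=\frac{\mathbf X^T\mathbf y}{n},\qquad\theta=\frac{2\sigma(\sqrt g+2\sqrt{\log m})}{\sqrt n},\qquad\check\beta_j=Z_j\mathbf 1\{\|Z_j\|>\theta\}.$$

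*The error of $\check\beta$.* Let $\varsigma^2=\sigma^2+\|\beta^*\|^2$, which is $(1+o_P(1))\sigma^2$. Given $(\beta^*,\mathbf y)$, the $X_i$ are independent Gaussian vectors with means $Y_i\beta^*/\varsigma^2$ and covariance $I_d-\beta^*\beta^{*T}/\varsigma^2$. We can therefore write
$$Z=\beta^*+\frac{\|\mathbf y\|}{n}\,h+b .$$
Here $h$ is standard Gaussian and independent of $(\beta^*,\mathbf y)$. The vector $b$ is a multiple of $\beta^*$ with $\|b\|=O_P(\sigma/\sqrt n)$. Also $\|\mathbf y\|=(1+o_P(1))\sigma\sqrt n$.

Let $Z_S$ be $Z$ with the inactive blocks of $\beta^*$ set to zero. The law of large numbers gives $\|Z_S-\beta^*\|^2=(1+o_P(1))\sigma^2kg/n$.

With probability tending to one, $\max_j\|h_j\|\le\sqrt g+2\sqrt{\log m}$, $\|\mathbf y\|\le2\sigma\sqrt n$ and $\|b\|\le\theta$. On this event, thresholding removes every inactive block. It removes an active block only if $\|\beta_j^*\|\le3\theta$. By (8), the expected number of such active blocks is at most $6k\theta/\tau$. Hence
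$$\|\check\beta-Z_S\|^2=O_P(k\theta^3/\tau)=o_P(\sigma^2k/n),$$
and $\check\beta$ has the stated error.

*A convex program for $\check\beta$.* Let $Q$ be the blockwise version of the reverse Huber function of Owen (2007). Block $j$ contributes $\theta\|\beta_j\|$ to $Q(\beta)$ if $\|\beta_j\|\le\theta$, and $(\|\beta_j\|^2+\theta^2)/2$ otherwise. The convex conjugate is $Q^*(v)=\frac12\sum_j(\|v_j\|^2-\theta^2)_+$. Almost surely no $\|Z_j\|$ equals $\theta$. In that case $\check\beta$ is the unique minimizer of $Q(\beta)-Z^T\beta$.

*The cost.* For $A>0$, let
$$\mathcal S_A(x,y)=\big\{(yx-v,\ A-Q^*(v)):\ \|v\|\le A^{1/4}\big\}.$$
Define $c_A(u,w)$ to be $0$ if $u=w$, to be $1$ if $u\in\mathcal S_A(w)\setminus\{w\}$, and to be $\infty$ otherwise. Its sublevel sets are closed, so it is a cost in the sense of Section 2.1.

With $\delta=1$, the adversary may leave each observation in place or move it anywhere in its set $\mathcal S_A$. At a moved point, the residual is
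$$A+v^T\beta-Q^*(v)-yx^T\beta .$$
Fix the data and a bounded set of $\beta$. For large $A$, this residual exceeds $|y-x^T\beta|$ for every admissible $v$, and its maximum over $v$ is $A+Q(\beta)-yx^T\beta$. On that bounded set, the objective in (4) is therefore
$$W_A(\beta)=\frac1n\sum_{i=1}^n\big(A+Q(\beta)-Y_iX_i^T\beta\big)^2 .$$
As $A\to\infty$, $(W_A-A^2)/(2A)$ converges locally uniformly to $Q(\beta)-Z^T\beta$. The objective in (4) is convex for every cost, so its minimizers converge almost surely to $\check\beta$.

Choose a deterministic $A_n$ such that $\mathbb P(\|\hat\beta_{c_{A_n},1}-\check\beta\|>\sigma/\sqrt n)\le1/n$, and set $c_n=c_{A_n}$. Since $kg\to\infty$, this estimator has the same leading-order error as $\check\beta$. ∎
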